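\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1 \rangle\langle #1 |}
\newcommand{\qip}[2]{\langle #1 | #2 \rangle}
\newcommand{\av}{\mathbb{E}}
\newcommand{\mbC}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Quantum game players need quadratically more strategies for a sure win without entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the two players of a zero-sum game share a swap-invariant state, and that measuring it gives a classical correlated equilibrium. Wei and Zhang found that a quantum player can profit against a classical opponent even when this state has no discord. We ask how large a game must be before the quantum player can turn a classical winning probability of $1/N$ into certainty. With entanglement, $N$ strategies per player suffice. We prove that without entanglement the minimum is exactly $N^2$. It is attained without discord, and at this size every unentangled state that gives a sure win must have zero discord. For Schmidt number $r$ dividing $N$, the minimum is exactly $N^2/r$. For winning probability $(1+\delta)/2$ with $0\le\delta\le1$, it is $\Theta(N+\delta N^2)$ for separable and zero-discord states alike. As a consequence, for every square $n\ge16$, the maximum gain over the classical value in a $[-1,1]$-normalized $n\times n$ zero-sum game is $2-2/\sqrt n$ for both classes. Discord can still help in a prescribed game. In the $n$-sided dice game of Wei and Zhang, the best probability of matching the opponent tends to $1/2$ with separable states, but is at most $\sqrt2-1+o(1)$ without discord.
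\end{abstract}

\section{Introduction}

When a quantum protocol outperforms all classical ones, it is natural to ask which property of the quantum state is responsible. The usual candidates are \emph{entanglement} and the weaker notion of \emph{discord} \cite{OZ02}. An example may show that a resource can be dispensed with. To learn what the resource is worth, one must also determine what it costs to do without it. In this paper we determine this cost in zero-sum games.

We use the model of quantum strategic games introduced by Zhang \cite{Zha12}. A player with $n$ strategies receives an $n$-dimensional part of a shared state. A classical player measures her part in the computational basis, and the outcomes are required to form a correlated equilibrium. A quantum player may measure as she likes. Zhang showed that this can multiply a nonnegative payoff by $n$, and by no more. For that gain it is enough to pick a random $y$, give $\ket y$ to the classical player, and give the Fourier basis vector $\ket{\hat y}$ to the quantum player.

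Such a state plainly favors one player. Wei and Zhang \cite{WZ15} therefore required the state to be \emph{symmetric}, that is, invariant under swapping its two parts. For two qubits, an advantage on entangled and on separable symmetric states had been demonstrated in \cite{ZWC+12}. Wei and Zhang studied the dice game, in which one player bets that two $n$-sided dice show the same face. They showed that discord is necessary for an advantage when $n=2$, and gave a zero-discord state for $n=3$ which raises the winning probability from $1/3$ to $5/9$. They also asked for the maximum gain in a normalized zero-sum game without entanglement, and without discord. More recently, separable states were shown to create new equilibria in Bayesian games \cite{WSW26}, a different setting in which the players have private types.

The following two examples show that a symmetric state can give a sure win.

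\paragraph{A sure win with entanglement}
In the dice game with $N$ faces, let the players share
\begin{equation}\label{eq:Psi}
\ket{\Psi_N}=\frac1{\sqrt N}\sum_{y}\ket{\hat y}\ket y=\frac1N\sum_{x,y}e^{2\pi\mathrm i xy/N}\ket x\ket y .
\end{equation}
This state is symmetric, and two classical players obtain independent uniform faces, which match with probability $1/N$. A player who measures in the Fourier basis learns her opponent's face and always wins.

\paragraph{A sure win without discord}
Now let a strategy consist of one of $N$ faces and one of $N$ tags, where the tag has no effect on the payoff. Let the players share
\begin{equation}\label{eq:sigma}
\sigma_N=\frac1{N^2}\sum_{a,b}\proj{a,\hat b}\otimes\proj{b,\hat a}.
\end{equation}
This state is symmetric and has zero discord, and the classical outcomes are again independent and uniform. As in the example of \cite{WZ15}, the useful information is hidden in phases. A player who measures her tag in the Fourier basis learns her opponent's face, and wins with certainty whichever side of the bet she holds.

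\medskip
The second example uses $N^2$ strategies where the first uses $N$. One might hope to close this gap by choosing a cleverer game, a correlated equilibrium that is not a product, or a state with discord. This leads to our question.

\begin{quote}
\emph{How many strategies are needed for a symmetric state to turn a winning probability of $1/N$ into a sure win, and how much do entanglement and discord each save?}
\end{quote}

The answer, taken over all zero-sum games, equilibria and measurements, is as follows.

\begin{center}
\begin{tabular}{l|c}
Shared symmetric state & Minimum number of strategies\\ \hline
arbitrary & $N$\\
Schmidt number at most $r$, where $r$ divides $N$ & $N^2/r$\\
positive partial transpose (PPT) & $N^2$\\
separable & $N^2$\\
zero discord & $N^2$
\end{tabular}
\end{center}

Thus discord saves nothing. In fact, with $N^2$ strategies, a PPT state that gives a sure win cannot contain any discord (Theorem \ref{thm:rigid}). Without entanglement, the quadratic cost sets in at winning probability $1/2$: reaching $(1+\delta)/2$ takes $\Theta(N+\delta N^2)$ strategies, with or without discord (Corollary \ref{cor:delta}). We also answer the two questions of \cite{WZ15} for games with $n$ strategies, exactly for squares $n\ge16$ and up to $O(1/n)$ in general (Corollary \ref{cor:gain}).\footnote{Those questions mention the ``symmetric subspace''. We take this to mean swap-invariant states, as in the body and the examples of \cite{WZ15}. We measure the gain from the classical value of the game, which need not be zero.} Section \ref{sec:dice} shows that discord does help when the game is fixed to be the dice game. Section \ref{sec:k} treats $k$ players sharing a fully separable, cyclically symmetric state.

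The closest bounds that we know of are entanglement witnesses. Spengler et al.\ \cite{SHB+12} showed that on a separable state, the probabilities of agreement in two pairs of mutually unbiased bases sum to at most $1+1/n$. This limits the dice game to winning probability $(n+1)/(2n)$, provided that the quantum player uses a basis unbiased to the computational one. Li, Huber and Friis \cite{LHF24} gave Schmidt number witnesses for general bases in terms of their overlaps. The uncertainty relations with quantum memory \cite{BCC+10,BCW14} are in the same spirit, and \cite{BCW14} uses a conditional collision entropy, as we will. All these bounds need information about the overlaps of the measurements. Here the measurement and the payoff matrix are arbitrary, and the equilibrium condition has to take the place of that information.

\section{Preliminaries}

Each of two players has the strategy set $[n]=\{0,\ldots,n-1\}$. A zero-sum game is given by a function $u:[n]^2\to[0,1]$, where $u(x,y)$ is the probability that Player 1 wins and $1-u(x,y)$ the probability that Player 2 wins. We write $v$ for the minimax value of $u$. A distribution $q$ on $[n]^2$ is a \emph{correlated equilibrium} \cite{Aum74} if neither player, on seeing her own component of $(x,y)\sim q$, gains by playing another strategy.

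The \emph{dice game with $N$ faces and $m$ tags} has strategy set $[N]\times[m]$, and Player 1 wins if and only if the first components agree. Its value is $1/N$, and the uniform distribution is an equilibrium. In any dimension $d$, we write $\ket{\hat y}=d^{-1/2}\sum_xe^{2\pi\mathrm ixy/d}\ket x$.

\begin{Def}
An \emph{instance of size $n$} consists of a game $u$ as above, a symmetric state $\rho$ on $\mbC^n\otimes\mbC^n$ for which $q(x,y)=\bra{xy}\rho\ket{xy}$ is a correlated equilibrium, and a POVM $\{E_g\}_{g\in[n]}$. Its \emph{value} is $v$, and its \emph{winning probability} is
\[
w=\sum_{g,y}u(g,y)\Tr\big[\rho\,(E_g\otimes\proj y)\big].
\]
\end{Def}

By symmetry the two marginals of $q$ coincide, and we denote them by $q(x)$. The reduced states $\rho_1$ and $\rho_2$ also coincide. Put
\[
F_y=\sum_gu(g,y)E_g,\qquad A=\sum_yF_y\otimes\proj y,\qquad B=\sum_x\proj x\otimes F_x .
\]
All these operators lie between $0$ and $I$. The operator $B$ describes the quantum player winning from the other seat, so that
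\begin{equation}\label{eq:AB}
\Tr\rho A=\Tr\rho B=w.
\end{equation}

As in \cite{WZ15}, the symmetric states with \emph{zero discord} are those of the form
\begin{equation}\label{eq:cc}
\rho=\sum_{i,j}p(i,j)\proj{\psi_i}\otimes\proj{\psi_j},
\end{equation}
where $\{\ket{\psi_i}\}$ is an orthonormal basis and $p$ is a symmetric distribution. A state has \emph{Schmidt number} at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$, and it is \emph{separable} if this holds with $r=1$. Every state of Schmidt number at most $r$ satisfies \cite{TH00}
\begin{equation}\label{eq:red}
\rho\le r\,I\otimes\rho_2 .
\end{equation}
Every PPT state satisfies Eq.\eqref{eq:red} with $r=1$ \cite{HH99}. Inverses of positive semidefinite operators are taken on their supports, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $z_+=\max\{z,0\}$.

The equilibrium condition enters through the following lemma. It rests on the known fact \cite{For90} that the conditional distributions of a correlated equilibrium of a zero-sum game are optimal strategies.

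\begin{Lem}\label{lem:ce}
Every instance satisfies
\begin{equation}\label{eq:ce}
\sum_xq(x)F_x\le vI\qquad\text{and}\qquad\sum_{x:\,q(x)>0}\ \sum_yq(x,y)\frac{\bra xF_y\ket x}{q(x)}\le nv .
\end{equation}
\end{Lem}
\begin{proof}
For $q(x)>0$, let $v_x=\max_g\sum_yq(y|x)u(g,y)$. The definition of the value gives $v_x\ge v$. By the equilibrium condition for Player 1, $\sum_xq(x)v_x=\av_q u$. Player 2 could ignore her outcome and play an optimal mixed strategy, so her equilibrium condition gives $\av_qu\le v$. Hence every $v_x$ equals $v$, and for all $x$,
\[
\sum_yq(x,y)F_y=\sum_gE_g\sum_yq(x,y)u(g,y)\le v\,q(x)I .
\]
Summing over $x$ gives the first claim. For the second, take the $(x,x)$ entry, divide by $q(x)$, and sum.
\end{proof}

In particular, $w\le\sum_yq(y)\Tr F_y\le nv$, which is the bound of \cite{Zha12}.

\section{The number of strategies needed}

We first consider sure wins with any amount of entanglement. We then turn to smaller winning probabilities without entanglement, and finally to the maximum gain.

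\subsection{Case 1: winning with certainty}

If $w$ is close to $1$, both $A$ and $B$ nearly fix $\rho$. On the other hand, Lemma \ref{lem:ce} makes the product of $B$ and $A$ small, once a suitable diagonal weight is placed between them. The next lemma compares these two facts. For a state $\tau$ on $\mbC^n$ whose support contains that of $\rho_2$, write
\[
\bar\tau=I\otimes\tau,\qquad\kappa(\tau)=\Tr\big(\rho^2\,\bar\tau^{-1}\big).
\]

\begin{Lem}\label{lem:main}
If an instance has $w\ge1/2$, then $(2w-1)^2\le v\sqrt{n\,\kappa(\tau)}$ for every such $\tau$.
\end{Lem}
\begin{proof}
Let $\delta=2w-1$. We may assume $\delta>0$, and then $v>0$ because $w\le nv$. Let $D$ be the diagonal operator with entries
\[
D(x,y)=\left(1+\delta^2\,\frac{\bra xF_y\ket x}{nv\,q(x)}\right)^{-1}\quad\text{if }q(x)>0,
\]
and $D(x,y)=0$ otherwise. Then $0\le D\le I$, and the support of $D$ contains that of $\rho$. Lemma \ref{lem:ce} and the inequality $(1+z)^2\ge4z$ give
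\begin{equation}\label{eq:D}
\Tr\rho D^{-1}\le1+\delta^2,\qquad D(x,y)^2\bra xF_y\ket x\le\frac{nv\,q(x)}{4\delta^2}.
\end{equation}
We estimate $\Tr\rho BDA$ from both sides.

\emph{Upper bound.} We have $B\bar\tau B=\sum_x\proj x\otimes F_x\tau F_x$ and $A^2=\sum_yF_y^2\otimes\proj y$. Using $F_y^2\le F_y$, Eq.\eqref{eq:D} and Lemma \ref{lem:ce},
\begin{align*}
\|\bar\tau^{1/2}BDA\|_2^2
&=\sum_{x,y}D(x,y)^2\,\bra xF_y^2\ket x\,\bra yF_x\tau F_x\ket y\\
&\le\frac{nv}{4\delta^2}\sum_xq(x)\Tr(\tau F_x^2)\ \le\ \frac{nv^2}{4\delta^2}.
\end{align*}
Since $\rho=\rho\bar\tau^{-1/2}\bar\tau^{1/2}$ and $\|\rho\bar\tau^{-1/2}\|_2^2=\kappa(\tau)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:up}
|\Tr\rho BDA|\le\frac{v\sqrt{n\,\kappa(\tau)}}{2\delta}.
\end{equation}

\emph{Lower bound.} Put $X=(A+B)/2$ and $Y=(A-B)/2$, so that
\[
\operatorname{Re}\Tr\rho BDA=\Tr\rho XDX-\Tr\rho YDY .
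\]
By Eq.\eqref{eq:AB}, $w=\Tr\rho X=\Tr(\sqrt\rho D^{-1/2}\cdot D^{1/2}X\sqrt\rho)$. Cauchy--Schwarz and Eq.\eqref{eq:D} therefore give $w^2\le(1+\delta^2)\Tr\rho XDX$. Also
\[
\Tr\rho YDY\le\Tr\rho Y^2=\tfrac12\Tr\rho(A^2+B^2)-\Tr\rho X^2\le w-w^2 .
\]
Combining these with Eq.\eqref{eq:up} and substituting $w=(1+\delta)/2$, we obtain
\[
v\sqrt{n\,\kappa(\tau)}\ge2\delta\left(\frac{w^2}{1+\delta^2}-w(1-w)\right)=\delta^2\cdot\frac{2+\delta+\delta^3}{2+2\delta^2}\ge\delta^2 ,
\]
where the last step is $\delta(1-\delta)^2\ge0$.
\end{proof}

\begin{Thm}\label{thm:main}
Suppose that an instance has $w\ge1/2$ and that $\rho$ has Schmidt number at most $r$. Then
\begin{equation}\label{eq:main}
(2w-1)^2\le v\sqrt{rn}.
\end{equation}
If instead $\rho$ is PPT, the same holds with $r=1$.
\end{Thm}
\begin{proof}
Take $\tau=\rho_2$. Eq.\eqref{eq:red} says that $\bar\tau^{-1/2}\rho\bar\tau^{-1/2}\le rI$. The operator $\sqrt\rho\,\bar\tau^{-1}\sqrt\rho$ has the same nonzero eigenvalues, so
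\begin{equation}\label{eq:kappa}
\kappa(\rho_2)=\Tr\big(\rho\cdot\sqrt\rho\,\bar\tau^{-1}\sqrt\rho\big)\le r .
\end{equation}
Now apply Lemma \ref{lem:main}.
\end{proof}

This gives the table in Section 1.

\begin{Cor}\label{cor:table}
Let $r$ divide $N$. The minimum size of an instance with $v\le1/N$, $w=1$ and Schmidt number at most $r$ is $N^2/r$. For PPT, separable or zero-discord states, the minimum is $N^2$. For arbitrary states it is $N$.
\end{Cor}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:main} and from $w\le nv$. For the upper bounds write $N=rd$. Take the dice game with face set $[r]\times[d]$ and $d$ tags, which has $rd^2=N^2/r$ strategies. Let the players share $\proj{\Psi_r}\otimes\sigma_d$, as defined in Eq.\eqref{eq:Psi} and Eq.\eqref{eq:sigma}. This state is symmetric, has Schmidt number at most $r$, and gives the uniform distribution when measured. Fourier measurements on her first and third registers tell Player 1 both components of her opponent's face. For $r=1$ the state has zero discord, and for $r=N$ the size is $N$.
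\end{proof}

We next look at the case of equality. It shows that the absence of discord in Eq.\eqref{eq:sigma} is forced. We use the theorem of \cite{HLVC00} that a PPT state is separable if its rank equals the larger of the ranks of its two reduced states.

\begin{Thm}\label{thm:rigid}
Suppose that an instance of size $N^2$ has $v\le1/N$ and $w=1$. If $\rho$ is PPT, and in particular if it is separable, then $\rho$ has zero discord.
\end{Thm}
\begin{proof}
By Lemma \ref{lem:main}, $\kappa(\tau)\ge1$ for every admissible $\tau$. Let $T=\Tr_1\rho^2$, which has the same support as $\rho_2$. The standard minimizer $\tau=\sqrt T/\Tr\sqrt T$ gives $\kappa(\tau)=(\Tr\sqrt T)^2$. Hence, by Cauchy--Schwarz and Eq.\eqref{eq:kappa},
\[
1\le\Tr\sqrt T=\Tr\big(\rho_2^{1/2}\cdot\sqrt T\rho_2^{-1/2}\big)\le\|\sqrt T\rho_2^{-1/2}\|_2=\sqrt{\kappa(\rho_2)}\le1 .
\]
Equality holds throughout. Thus $\kappa(\rho_2)=1$ and $\sqrt T=\rho_2$, and the latter gives
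\begin{equation}\label{eq:purity}
\Tr\rho^2=\Tr\rho_2^2=\Tr\rho_1^2 .
\end{equation}

Let $R=\bar\rho_2^{-1/2}\rho\,\bar\rho_2^{-1/2}$, so that $0\le R\le I$. We have $\Tr\bar\rho_2(R-R^2)=1-\kappa(\rho_2)=0$, and $R$ is supported in the support of $\bar\rho_2$. Hence $R$ is a projector, and
\[
\rank\rho=\rank R=\Tr R=\rank\rho_2=\rank\rho_1 .
\]
By the theorem quoted above, $\rho$ is separable.

Write $\rho=\sum_\lambda p_\lambda\proj{a_\lambda}\otimes\proj{b_\lambda}$ with positive weights and distinct product states. Put $\alpha_{\lambda\mu}=|\qip{a_\lambda}{a_\mu}|^2$ and $\beta_{\lambda\mu}=|\qip{b_\lambda}{b_\mu}|^2$. Then Eq.\eqref{eq:purity} reads
\[
\sum_{\lambda,\mu}p_\lambda p_\mu(1-\alpha_{\lambda\mu})\beta_{\lambda\mu}=\sum_{\lambda,\mu}p_\lambda p_\mu\alpha_{\lambda\mu}(1-\beta_{\lambda\mu})=0 .
\]
So each pair $(\alpha_{\lambda\mu},\beta_{\lambda\mu})$ is $(0,0)$ or $(1,1)$, and the second case occurs only for $\lambda=\mu$. Both families $\{\ket{a_\lambda}\}$ and $\{\ket{b_\lambda}\}$ are therefore orthonormal, and $\rho$ has zero discord.
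\end{proof}

\subsection{Case 2: winning with probability at least $1/2$}

For $w=(1+\delta)/2$ and $r=1$, Theorem \ref{thm:main} gives $n\ge\delta^4/v^2$. For separable states we can find the correct dependence on $\delta$ by treating each product state separately.

\begin{Thm}\label{thm:sep}
Every instance with a separable state satisfies $2w-1\le2nv^2$.
\end{Thm}
\begin{proof}
Write $\rho$ as a finite mixture of pure product states with positive weights, and fix one term $\ket a\ket b$. Put $a_x=|\qip xa|^2$ and $b_y=|\qip yb|^2$, and note that $a_x=0$ whenever $q(x)=0$. Define
\[
F=\sum_yb_yF_y,\qquad c_x=\bra bF_x\ket b,\qquad R=\sum_x\sqrt{c_x}\,\proj x,\qquad L=v\sum_{x:\,q(x)>0}\frac{a_x\bra xF\ket x}{q(x)} .
\]
On this term the winning probabilities from the two seats are
\[
w_A=\bra{ab}A\ket{ab}=\bra aF\ket a,\qquad w_B=\bra{ab}B\ket{ab}=\bra aR^2\ket a .
\]
A prime will denote the quantity obtained by exchanging $a$ and $b$, an operation which also exchanges $w_A$ and $w_B$. By Lemma \ref{lem:ce} and the symmetry of $q$, both $L$ and $L'$ have average at most $nv^2$ over the mixture. So it suffices to prove that
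\begin{equation}\label{eq:point}
w_A+w_B-1\le L+L' .
\end{equation}
We may assume $w_A,w_B>0$. Let $\mu=\bra aR\ket a>0$ and write
\[
R\ket a=\mu(\ket a+\ket\xi),\qquad F\ket a=w_A(\ket a+\ket\eta),
\]
with $\ket\xi$ and $\ket\eta$ orthogonal to $\ket a$. Put $s=\|\xi\|^2$ and $t=\|\eta\|^2$, so that $w_B=\mu^2(1+s)$.

First we bound $L$ from below. Positivity of $F$ gives $|\bra xF\ket a|^2\le w_A\bra xF\ket x$, and Lemma \ref{lem:ce} gives $\sum_xq(x)c_x\le v$. By Cauchy--Schwarz,
\[
\mu w_A(1-\sqrt{st})_+\le|\bra aRF\ket a|\le\sqrt{w_A}\sum_x\sqrt{c_x\,a_x\bra xF\ket x}\le\sqrt{w_AL}.
\]
Squaring, and then exchanging $a$ and $b$, we get
\begin{equation}\label{eq:L}
\frac L{w_Aw_B}\ge\frac{(1-\sqrt{st})_+^2}{1+s},\qquad\frac{L'}{w_Aw_B}\ge\frac{(1-\sqrt{s't'})_+^2}{1+s'} .
\end{equation}

Next we relate the two sides. Since $F'=\sum_xa_xF_x$ and $\|F_x\ket b\|\le\sqrt{c_x}$, the triangle inequality gives $\|F'\ket b\|\le\mu$. This says that $w_B^2(1+t')\le w_B/(1+s)$. Hence $1/w_B\ge(1+s)(1+t')$, and likewise $1/w_A\ge(1+s')(1+t)$. It follows that
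\begin{equation}\label{eq:Gamma}
\Gamma:=\Big(\frac1{w_A}-1\Big)\Big(\frac1{w_B}-1\Big)\ge ss'+(1+s')st+(1+s)s't' .
\end{equation}

Finally, $(1-\sqrt{st})_++\sqrt{st}\ge1$, so Cauchy--Schwarz gives
\[
\frac{(1-\sqrt{st})_+^2}{1+s}+(1+s')st\ge\Big(1+s+\frac1{1+s'}\Big)^{-1}=\frac{1+s'}{2+s+s'+ss'} .
\]
Adding the exchanged inequality and using Eq.\eqref{eq:L} and Eq.\eqref{eq:Gamma},
\[
\frac{L+L'}{w_Aw_B}+\Gamma\ge\frac{2+s+s'}{2+s+s'+ss'}+ss'\ge1 .
\]
This is Eq.\eqref{eq:point}, because $w_Aw_B(1-\Gamma)=w_A+w_B-1$.
\end{proof}

So a separable state needs at least $\delta N^2/2$ strategies. The next construction uses $N+\delta N^2$, for suitable $\delta$, and has no discord. In it, both parts of the state hide the opponent's face with probability $\delta$, and otherwise only one part does.

\begin{Thm}\label{thm:constr}
Let $G$ be a power of two that divides $N$. There is an instance of size at most $N+N^2/G$ with a zero-discord state, $v=1/N$ and $w\ge\frac12+\frac1{2G}$.
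\end{Thm}
\begin{proof}
For $G=1$ use Eq.\eqref{eq:sigma}. Let $G\ge2$ and $\ell=N/G$. The standard doubling construction of skew conference matrices,
\[
C_1=(0),\qquad C_{2m}=\begin{pmatrix}C_m&C_m+I\\C_m-I&-C_m\end{pmatrix},
\]
gives by induction a skew-symmetric matrix $C_G$ with off-diagonal entries $\pm1$ and $C_G^2=-(G-1)I$. Its normalized columns form an orthonormal basis $\{\ket{\chi_\gamma}\}$ of $\mbC^G$, and measuring $\ket{\chi_\gamma}$ gives a uniform element of $[G]\setminus\{\gamma\}$.

Take the dice game with face set $[G]\times[\ell]$ and $\ell+1$ tags. Its size is $N(\ell+1)=N+N^2/G$. The vectors
\[
\ket{\gamma,a,\hat b}\quad\text{and}\quad\ket{\chi_\gamma,\hat b,\hat\ell}\qquad(\gamma\in[G],\ a,b\in[\ell])
\]
form an orthonormal basis of $\mbC^G\otimes\mbC^\ell\otimes\mbC^{\ell+1}$. Choose $\gamma,a,b$ uniformly, and hand to the players, in uniformly random order, the two vectors
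\begin{align*}
\ket{\gamma,a,\hat b}\ \text{ and }\ \ket{\gamma,b,\hat a}&\qquad\text{with probability }1/G,\\
\ket{\chi_\gamma,\hat b,\hat\ell}\ \text{ and }\ \ket{\gamma,b,\hat a}&\qquad\text{with probability }1-1/G .
\end{align*}
The resulting state has the form of Eq.\eqref{eq:cc}.

When it is measured, the tags are uniform and independent of each other and of the faces. In the first case, the pair of faces is uniform among the pairs with equal $[G]$-components. In the second case, it is uniform among the remaining pairs. The pairs of the first kind make up a fraction $1/G$ of all pairs, so $q$ is uniform.

The quantum player measures in the above basis. On outcome $\ket{\gamma,a,\hat b}$ or $\ket{\chi_\gamma,\hat b,\hat\ell}$ she plays the face $(\gamma,b)$. She always wins in the first case, and she wins in the second case whenever she holds the first vector. Thus $w\ge\frac1G+\frac12(1-\frac1G)$.
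\end{proof}

\begin{Cor}\label{cor:delta}
Let $N\ge2$ and $0\le\delta\le1$. Both for separable states and for zero-discord states, the minimum size $n$ of an instance with $v\le1/N$ and $w\ge(1+\delta)/2$ satisfies
\[
\tfrac14(N+\delta N^2)\le n\le8(N+\delta N^2).
\]
\end{Cor}
\begin{proof}
We have $n\ge N/2$ from $w\le nv$, and $n\ge\delta N^2/2$ from Theorem \ref{thm:sep}. For the upper bound, let $N'$ be the power of two in $[N,2N)$. Let $\ell\ge1$ be the least power of two with $\ell\ge\delta N'$, so that $\ell\le N'$ and $\ell\le1+2\delta N'$. Theorem \ref{thm:constr}, applied to $N'$ and $G=N'/\ell$, gives size at most $N'(\ell+1)\le4N+8\delta N^2$.
\end{proof}

\subsection{Optimization of the gain}

We now fix the size and let the value vary. A $[-1,1]$-normalized zero-sum game has payoff $2u-1$, so the gain of the quantum player is $2(w-v)$.

\begin{Cor}\label{cor:gain}
Let $1\le r\le n$ and $rn\ge16$. The maximum gain over all instances of size $n$ with Schmidt number at most $r$ lies between
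\[
2-\frac2{r\lfloor\sqrt{n/r}\rfloor}\qquad\text{and}\qquad2-\frac2{\sqrt{rn}} .
\]
For $r=1$ the same bounds hold for PPT states and for zero-discord states. In particular, the maximum gains without entanglement and without discord are both $2-2/\sqrt n-O(1/n)$, and both equal $2-2/\sqrt n$ for every square $n\ge16$.
\end{Cor}
\begin{proof}
Let $m=\sqrt{rn}\ge4$. Since $4w-3\le(2w-1)^2$, Theorem \ref{thm:main} gives $4w-3\le mv$, and this is trivially true when $w<1/2$. Therefore
\[
w-v\le w-\frac{4w-3}m=1-\frac1m-(1-w)\Big(1-\frac4m\Big)\le1-\frac1m .
\]
For the lower bound, use the construction of Corollary \ref{cor:table} with $d=\lfloor\sqrt{n/r}\rfloor$. Enlarge the game to size $n$ by duplicating strategies, and leave the state unchanged.
\end{proof}

\section{Quantum game with discord}\label{sec:dice}

So far we have optimized over the game. We now fix the game of \cite{WZ15}, the dice game with $n$ faces and a single tag, and let the quantum player bet on a match. Its only correlated equilibrium is the uniform distribution \cite[Lemma 1]{WZ15}. Let $W_{\rm sep}(n)$ and $W_0(n)$ be the largest winning probabilities of instances of this game with separable and with zero-discord states, respectively. Both stay bounded away from zero although the value is $1/n$, but there is a constant gap between them for large $n$.

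\begin{Thm}\label{thm:dice}
For every $n\ge2$,
\[
\frac12+\frac1{2n}\le W_{\rm sep}(n)\le\frac12+\frac1n
\qquad\text{and}\qquad
\frac{\lfloor n^2/4\rfloor}{n^2}\le W_0(n)\le\sqrt2-1+\frac2{\sqrt n}.
\]
\end{Thm}
\begin{proof}
\emph{Separable states.} The upper bound is Theorem \ref{thm:sep}. For the lower bound we extend the two-qubit example of \cite{ZWC+12,WZ15}. Choose $y$ uniformly and hand out $\ket{\hat y}$ and $\ket y$ in random order. Then $q$ is uniform, and a Fourier measurement wins with probability $\frac12+\frac1{2n}$.

\emph{Zero discord, lower bound.} Let $m=\lfloor n/2\rfloor$, and let $\ket{\phi_0},\ldots,\ket{\phi_{n-m-1}}$ be the Fourier basis of the span of $\ket m,\ldots,\ket{n-1}$. For $y,y'\in[m]$, give weight $1/n^2$ to $\ket y\ket{y'}$, and weight $(n-m)/n^2$ to each of $\ket{\phi_y}\ket y$ and $\ket y\ket{\phi_y}$. Give the remaining weight $(n-m)^2/n^2$ to $\ket{\phi_0}\ket{\phi_0}$. This mixture has zero discord and uniform $q$. Playing $y$ on outcome $\ket{\phi_y}$ wins with probability at least $m(n-m)/n^2$.

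\emph{Zero discord, upper bound.} Let $\rho$ be as in Eq.\eqref{eq:cc}, and let $M(x,i)=|\qip x{\psi_i}|^2$ be the matrix of \cite{WZ15}. Only the diagonal of the POVM in the basis $\{\ket{\psi_i}\}$ matters. So an optimal strategy measures the label $i$ and plays some face $g(i)$. Draw $(i,j)\sim p$, and then draw $x\sim M(\cdot,i)$ and $y\sim M(\cdot,j)$ independently. The pair $(x,y)$ is uniform, the joint law is invariant under exchanging $(i,x)$ with $(j,y)$, and $w=\Pr[y=g(i)]$.

Put $\epsilon=n^{-1/2}$. Call a label $l$ \emph{peaked} if $M(x_l,l)>\epsilon$ for some face $x_l$, and \emph{flat} otherwise. For a peaked label $l$,
\[
\epsilon\Pr[i=l,\ y=g(l)]\le\Pr[x=x_l,\ y=g(l)]=1/n^2 .
\]
Hence peaked $i$ contribute at most $1/(n\epsilon)=\epsilon$ to $w$. Flat $j$ also contribute at most $\epsilon$. Thus $w\le\Pr[\mathcal E]+2\epsilon$, where
\[
\mathcal E=\{i\text{ is flat},\ j\text{ is peaked},\ y=g(i)\}.
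\]
For any set $K$ of at most $\theta n$ faces, where $0\le\theta\le1$, the event $\mathcal E\cap\{y\in K\}$ and its image under the exchange are disjoint. Both imply that $x\in K$ or $y\in K$, so
\begin{equation}\label{eq:K}
\Pr[\mathcal E,\ y\in K]\le\tfrac12\big(1-(1-\theta)^2\big).
\end{equation}

Suppose that there are $fn$ flat labels. Taking $K=\{g(l):l\text{ flat}\}$ gives $\Pr[\mathcal E]\le f-f^2/2$. Next write $\Pr[\mathcal E]=e_1+e_2$, where $e_1$ is the contribution of the pairs $(i,j)$ with $M(g(i),j)>1/2$. Each peaked label puts more than half of its mass on at most one face, so Eq.\eqref{eq:K} with $\theta=1-f$ gives $e_1\le(1-f^2)/2$. Moreover,
\[
e_1+2e_2\le\Pr[i\text{ is flat},\ j\text{ is peaked}]\le1/2
\]
by symmetry. Adding these two inequalities, we conclude that
\[
\Pr[\mathcal E]\le\min\Big\{f-\frac{f^2}2,\ \frac12-\frac{f^2}4\Big\}.
\]
On $[0,1]$ the first expression increases and the second decreases. They meet at $f=2-\sqrt2$, where both equal $\sqrt2-1$.
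\end{proof}

\section{Quantum game with more players}\label{sec:k}

For sure wins on separable states there is a direct argument, which works for any number of players and does not need the game to be zero-sum.

\begin{Thm}\label{thm:k}
Let $k\ge2$ players have $n$ strategies each, and let the payoff $u$ of Player 1 take values in $[0,1]$. Suppose that they share a fully separable state $\rho$, invariant under cyclic shifts of the players, and that measuring it gives a correlated equilibrium in which Player 1 earns $v$. If Player 1 can earn $1$ by a quantum measurement while the others remain classical, then
\[
v\ge n^{-(k-1)/k}.
\]
When $n$ is a $k$-th power, equality is attained by a state that is diagonal in a product of local orthonormal bases.
\end{Thm}
\begin{proof}
Write $\rho$ as a finite mixture of pure product states $\ket{a_1}\cdots\ket{a_k}$ with positive weights, and let $\av$ denote the average over the mixture. For each term put
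\[
\pi_i(x)=|\qip x{a_i}|^2,\qquad\pi=\pi_2\times\cdots\times\pi_k,\qquad D_i=\sum_x\pi_i(x)^2,\qquad S_i=\Big(\sum_x\sqrt{\pi_i(x)}\Big)^2 .
\]
H\"older's inequality gives $D_iS_i\ge(\sum_x\pi_i(x))^3=1$. Let $\{E_g\}$ be the winning POVM, and put $F_z=\sum_gu(g,z)E_g$ for $z\in[n]^{k-1}$. Payoff $1$ forces $F_z\ket{a_1}=\ket{a_1}$, and hence $F_z\ge\proj{a_1}$, for all $z\in\supp\pi$.

No classical deviation earns Player 1 more than $v$, and we consider two of them. In the first, on outcome $x$ she plays $g$ with probability $\bra xE_g\ket x$. This earns at least $\av D_1$. Every cyclic shift of our decomposition is again a decomposition of $\rho$, so $\av D_i\le v$ for all $i$.

In the second, she ignores her outcome. Let $Q=\av\pi$ be the distribution of the other players' outcomes. She draws $z$ uniformly from $\supp Q$, draws a term of the mixture from its posterior distribution given $z$, and plays $g$ with probability $\bra{a_1}E_g\ket{a_1}$. Given the term, she earns at least $Q(\supp\pi)$. By Cauchy--Schwarz,
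\[
n^{k-1}v\ge\av\Big[Q(\supp\pi)\sum_{z\in\supp\pi}\frac{\pi(z)}{Q(z)}\Big]\ge\av\Big[\Big(\sum_z\sqrt{\pi(z)}\Big)^2\Big]=\av[S_2\cdots S_k].
\]
H\"older's inequality with $k$ factors now gives
\[
1\le\av\big[(S_2\cdots S_k)^{1/k}D_2^{1/k}\cdots D_k^{1/k}\big]\le(n^{k-1}v)^{1/k}\,v^{(k-1)/k}=n^{(k-1)/k}v .
\]

For $n=d^k$, choose $y_1,\ldots,y_k\in[d]$ uniformly, and give Player $i$ the vector $\ket{y_i,\hat y_{i+1},\ldots,\hat y_{i+k-1}}$, with indices modulo $k$. Let $u=1$ if the last $k-1$ coordinates of Player 1 list the first coordinates of Players $2,\ldots,k$, and $u=0$ otherwise. The others share the payoff $1-u$ equally. The classical outcomes are uniform, and no unilateral classical deviation changes $\av u=d^{1-k}$, so they form an equilibrium. Fourier measurements give Player 1 a sure win.
\end{proof}

\section{Conclusion}

When the shared state must treat the two players alike, turning a winning probability of $1/N$ into certainty takes $N^2$ strategies without entanglement, and Schmidt number $r$ divides this cost by $r$ whenever $r$ divides $N$. Discord does not lower the cost, and the optimal unentangled states contain none. It does give a constant improvement in the dice game, where no spare strategies are available.

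We leave two questions open. (1) Can the factor $2$ in Theorem \ref{thm:sep} be removed? The inequality $2w-1\le nv^2$ would be tight for Eq.\eqref{eq:sigma} and would give $W_{\rm sep}(n)=(n+1)/(2n)$. (2) Does $W_0(n)$ converge, and if so, where in $[1/4,\sqrt2-1]$ is its limit?

\end{document}
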